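# Sharp bounds on heterogeneous treatment effects under informative censoring and ageing, with a triple-logarithmic minimax rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Under informative dropout, the bounds of Wang et al. on the conditional average treatment effect (CATE) require the analyst to supply a post-dropout survival time or a maximal lifespan. We ask whether the trial can supply this input itself if patients age, meaning that their conditional hazard does not decrease. It can. We derive finite, sharp bounds under arbitrary dependence between dropout and survival, and we determine their minimax estimation rates up to constants. With $s$-smooth observed densities and $p$ covariates, the sharp upper bound on mean survival is learned at rate $(\log n/n)^{s/(2s+p+1)}$. The sharp lower bound is learned only at rate $(\log\log\log n)^{-1-o(1)}$, even when the dropout probability is capped at an arbitrarily small constant. Its exact rate involves every iterated logarithm from the third onward. One model-agnostic learner attains both rates.

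## 1 Introduction

When patients leave a study for reasons related to their prognosis, the data no longer determine mean survival. Wang et al. [1] therefore bound it. Their lower bound lets every dropout die on the day of leaving and is an ordinary regression function. Their upper bound needs either a bound $\gamma(x,a)$ on expected survival after dropout or a maximal lifespan $t_{\max}$. With neither, it is infinite. They leave learning $\gamma$ from external data to future work.

We ask: *can $\gamma$ be learned from the censored trial itself, and at what statistical cost?* Some assumption is necessary, and we use a qualitative one: given covariates and treatment, the hazard does not decrease. Observed deaths then force a minimal hazard at all later times, which limits how long dropouts can live. Observed late survivors cap the hazard at earlier times, which limits how quickly dropouts can die.

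These two kinds of information are very different statistically. Write $\log_k$ for the $k$-fold iterated logarithm, let $N(n)$ be the largest $k$ with $\log_k n\ge1$, and set

$$
r_n=\Big(\frac{\log n}{n}\Big)^{s/(2s+p+1)},\qquad
\omega(n)=\prod_{k=3}^{N(n)}\frac{1}{(s+1)\log_k n}.
$$

The sharp upper bound on mean survival has minimax rate $r_n$. The sharp lower bound has minimax rate $\omega(n)$.

Our **contributions** are as follows. (1) We find the sharp identified set for the CATE under ageing, and with it the smallest valid $\gamma$. (2) We give a learner that turns any uniformly accurate nuisance estimates into valid bounds. (3) We prove matching upper and lower bounds on the minimax risk of both endpoints.

## 2 Related work

**Bounds under dependent censoring:** Peterson [2] gave pointwise bounds on the survival function. Crowder [3] and Bedford and Meilijson [4] determined which entire curves are compatible with the data. Lemma 3.3 is their characterization, adapted to our convention on ties. Later work bounds regression coefficients [5, 6], average effects [7], and the CATE [1]. ⇒ *These results do not give sharp bounds on mean survival from a shape restriction alone.*

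**Shape-constrained bounds:** Inequalities for distributions with monotone hazard are classical [8], and Proposition 5.2 applies the known Lorenz comparison with the exponential law [9]. Closest to our approach, Miratrix, Wager and Zubizarreta [10] use log-concave majorants to tighten bounds on a mean under biased sampling. ⇒ *They require a bounded ratio of selection probabilities, and they note that their log-concave bounds are not asymptotically sharp.*

**Irregular functionals:** We follow the modulus-of-continuity approach of Donoho and Liu [11]. The rate $r_n$ and the mixture argument behind it are familiar from estimating the supremum of a function; see [12]. ⇒ *The new work lies in computing the two moduli, especially the one that produces $\omega(n)$.*

**Research gap:** We know of no earlier derivation of this identified set or of its minimax rates.

## 3 Problem setup

**Data:** As in [1], we observe $n$ independent copies of $(X,A,\tilde T,\Delta)$. Here $X$ denotes covariates, $A\in\{a_1,a_2\}$ is the treatment, $\tilde T=\min(T,C)$ is the smaller of the event and censoring times, and $\Delta=\mathbf 1(C\le T)$.

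**Causal estimand:** The CATE is $\tau(x)=\mathbb E[T(a_1)-T(a_2)\mid X=x]$.

**Key definitions:** The following quantities are conditional on $(X,A)=(x,a)$, which we usually suppress.

- $\mu=\mathbb E[T]$ is mean survival.
- $\xi=\mathbb P(\Delta=1)$ is the censoring strength, and $\nu_0=\mathbb E[\tilde T\mid\Delta=0]$.
- $R(t)=\mathbb P(\tilde T>t)$ is the at-risk curve.
- $g(t)\,dt=\mathbb P(\tilde T\in dt,\Delta=0)$ defines the density of observed events, so $\int g=1-\xi$.

The bounds of [1] are $\mu^-=\int R$ and $\mu^+=\mu^-+\gamma\xi$.

**Identifiability:** We make two assumptions.

**Assumption 3.1.** Consistency, treatment overlap and unconfoundedness hold, so $\tau(x)=\mu(x,a_1)-\mu(x,a_2)$. Moreover, $\xi<1$, $\tilde T>0$, and $g$ is bounded and right-continuous.

**Assumption 3.2 (Ageing).** For every $(x,a)$, the curve $t\mapsto\mathbb P(T>t\mid x,a)$ is log-concave.

Ageing covers exponential and Gompertz laws, and Weibull and gamma laws with shape at least one. It can fail under a cure fraction or strong unobserved frailty. It imposes no model on dropout.

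Let $\mathcal S$ be the set of nonincreasing log-concave functions $S:[0,\infty)\to[0,\infty)$ that are positive near zero. Each has the form $S(t)=S(0)\exp(-\int_0^t\lambda)$, with a nondecreasing, right-continuous hazard $\lambda$ taking values in $[0,\infty]$. Such a function may jump to zero at the end of its support. We ignore its value at that one point.

### 3.1 Constraints from informative censoring

**Lemma 3.3** (cf. [3, 4]). *A survival function $S$ with $S(0)=1$ is compatible with the observed law if and only if*

$$
\text{(C1)}\quad S\ge R,\qquad\qquad
\text{(C2)}\quad S(t)-S(u)\ge\int_t^u g\quad\text{for all }t\le u.
$$

*Proof.* See Appendix A.1.

## 4 Our approach: partial identification of the CATE under ageing

We construct the least and the greatest compatible ageing curves.

**Lower bound:** Let $\underline S$ be the pointwise infimum of all $S\in\mathcal S$ with $S(0)\ge1$ that satisfy (C1) and (C2). To compute it, start from $R$ and alternate two operations. The first takes the least nonincreasing log-concave majorant. The second replaces $S(t)$ by $\sup_{u\ge t}\{S(u)+\int_t^u g\}$.

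**Upper bound:** Set $S^{(0)}=1$ and

$$
S^{(k+1)}(t)=\exp\Big(-\int_0^t\sup_{v\le u}\frac{g(v)}{S^{(k)}(v)}\,du\Big).
$$

These curves decrease to a limit $\overline S$. Wherever it is positive, its hazard is

$$
\overline\lambda(t)=\sup_{u\le t}\frac{g(u)}{\overline S(u)}.\tag{1}
$$

Finally, put $\underline\mu=\int_0^\infty\underline S$ and $\overline\mu=\int_0^\infty\overline S$.

## 5 Properties of the partial identification bounds

**Theorem 5.1 (Sharp bounds).** *Under Assumptions 3.1 and 3.2, $\underline S$ and $\overline S$ are compatible ageing survival functions, and every other one lies between them. The identified set for $\mu$ is $[\underline\mu,\overline\mu]$. The identified set for $\tau(x)$ is*

$$
[\underline\tau(x),\overline\tau(x)]=\big[\underline\mu(x,a_1)-\overline\mu(x,a_2),\ \overline\mu(x,a_1)-\underline\mu(x,a_2)\big].
$$

*Proof.* See Appendix A.2.

Thus, when $\xi>0$, the smallest sensitivity function valid for all compatible ageing laws is

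$$
\gamma^\star=(\overline\mu-\mu^-)/\xi .
$$

It depends only on the observed law. There is also a simpler bound that uses only nuisance functions already fitted in [1].

**Proposition 5.2.** *Under the same assumptions,*

$$
\overline\mu\le\frac{1-\xi}{1-\xi+\xi\log\xi}\,\nu_0 ,
$$

*and the factor is best possible for every $\xi$.*

*Proof.* See Appendix A.3.

For $\xi=0.1$, $0.2$ and $0.37$, the factor is about $1.34$, $1.67$ and $2.40$.

## 6 A meta-learner for estimating the sharp bounds

From now on follow-up is finite, and we scale time so that $\tilde T\le1$. The event time $T$ may still be unbounded.

### 6.1 Overview of the learner

**Stage 1:** Fit bounded, right-continuous estimates $\hat g$ and $\hat R$ by any method, and choose a tolerance $\epsilon$. Put $g_0=(\hat g-\epsilon)_+$ and $R_0=(\hat R-\epsilon)_+$ on $[0,1)$, and set both to zero afterward.

**Stage 2:** Apply the definitions of $\underline\mu$ and $\overline\mu$ to $(g_0,R_0)$. Call the results $\hat\ell$ and $\hat u$.

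### 6.2 Theoretical properties

A function is *$(s,L)$-smooth* if its derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$, and those of the highest order are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$.

**Theorem 6.1 (Validity and stability).** *Let Assumptions 3.1 and 3.2 hold with $\xi\le\bar\xi<1$. Suppose $|\hat g-g|\le\epsilon$ and $|\hat R-R|\le\epsilon$ on $[0,1)$. Then $\hat\ell\le\underline\mu\le\overline\mu\le\hat u$. For small $\epsilon$, with constants depending only on $(\bar\xi,s,L)$:*

*(a) If $g$ is uniformly continuous on $[0,1)$, then $\hat u-\overline\mu\lesssim\epsilon$.*

*(b) If $g$ is $(s,L)$-smooth on $[0,\infty)$, then $\underline\mu-\hat\ell\lesssim\omega(1/\epsilon)$.*

*(c) If $R\ge\varrho\ge4\epsilon$ on $[0,1)$, then $\underline\mu-\hat\ell\lesssim\epsilon/\varrho$.*

*Proof.* See Appendix A.4.

**Assumption 6.2 (Smoothness and overlap).** The density of $X$ on $[0,1]^p$ lies in $[c_0,1/c_0]$, and both propensity scores are at least $c_0$, where $0<c_0\le1/2$. We have $\xi\le\bar\xi$ and $\tilde T\le1$. Both $g(t\mid x,a)$ and the corresponding density $q(t\mid x,a)$ of dropouts are $(s,L)$-smooth on $[0,\infty)\times[0,1]^p$.

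Let $\mathcal P$ be the class of observed laws arising under Assumptions 3.1, 3.2 and 6.2. For a functional $\theta$, write $\mathfrak R_n(\theta)=\inf_{\hat\theta}\sup_{P\in\mathcal P}\mathbb E_P|\hat\theta-\theta(P)|$.

**Theorem 6.3 (Minimax rates).** *Fix $s>0$, $p\ge0$, $\bar\xi\in(0,1)$ and an interior point $x_0$. Let $L$ exceed a constant depending on $(s,p,\bar\xi)$. For the bounds at $x_0$,*

$$
\mathfrak R_n(\overline\mu)\asymp r_n,\qquad\qquad
\mathfrak R_n(\underline\mu)\asymp\mathfrak R_n(\underline\tau)\asymp\mathfrak R_n(\overline\tau)\asymp\omega(n).
$$

*The learner attains these rates with local polynomial nuisance estimates, $\epsilon\asymp r_n$, and outputs clipped to a fixed interval. Its interval contains the identified set with probability $1-O(1/n)$, uniformly over $\mathcal P$.*

*Proof.* See Appendix A.5.

**Where the logarithms come from:** Late survivors of probability $n^{-2}$ go undetected, yet they cap the earlier hazard at $O(\log n)$. A smooth event density can conflict with this cap once the cumulative hazard is of order $\log_2n$. Reaching that level in unit time takes a hazard of order $\log_2n$. A smooth density can enforce such a hazard once the cumulative hazard is of order $\log_3n$, and so on. The effect of the unseen survivors travels backward through all these stages and is damped at each one.

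**What to report:** The slow rate is a worst case, caused by at-risk curves that become very small. There are two valid ways to avoid it. One is to report $[\mu^-,\overline\mu]$, which is the interval of [1] with $\gamma=\gamma^\star$ and is estimable at rate $r_n$. The other is to censor everyone at a time when a fixed fraction is still at risk and apply Theorem 6.1(c). Neither is sharp in general.

## 7 Examples

We illustrate the bounds with two exact calculations, both with unbounded follow-up.

**Constant dropout hazard:** Let $g(t)=\lambda e^{-(\lambda+c)t}$ and $R(t)=e^{-(\lambda+c)t}$. Then $\underline S=R$ and $\overline S(t)=e^{-\lambda t}$, so the identified set for $\mu$ is $[(1-\xi)/\lambda,\ 1/\lambda]$. With two such arms, benefit is certified exactly when $\lambda_1/\lambda_2<1-\xi_1$.

**Early dropout:** Let $g(t)=(1-\xi)\lambda e^{-\lambda t}$ and $q(t)=\xi ce^{-ct}$ with $c>\lambda$. Condition (C1) caps the hazard at $\lambda$, and the identified set is $[1/\lambda,\ 1/((1-\xi)\lambda)]$. Its lower endpoint strictly exceeds $\mu^-=(1-\xi)/\lambda+\xi/c$.

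**Conclusion:** Under ageing, a trial supplies its own bound on post-dropout survival, and the resulting upper bound on mean survival is learned at a polynomial rate. Ageing also improves the lower bound, but the full improvement can be learned uniformly only at rate $\omega(n)$.

## Appendix A: Proofs

Throughout, $b=s+1$.

### A.1 Proof of Lemma 3.3

Necessity follows from $T\ge\tilde T$, with equality when $\Delta=0$.

Conversely, let $F$ be the law with survival function $S$, and let $G$ be the measure with density $g$. By (C2), $F-G$ is a measure of mass $\xi$. By (C1), its tail dominates the tail of the measure of dropout times. The quantile coupling of these two measures gives pairs with $C\le T$. On the remaining mass, draw $T$ from $G$ and put $C=T+1$. ∎

### A.2 Proof of Theorem 5.1

**Least curve.** Condition (C2) says that $S(t)+\int_0^tg$ is nonincreasing. This property, (C1), and log-concavity all pass to pointwise infima. The true curve belongs to the defining family, so $\underline S$ is a compatible ageing survival function, and it is the least one.

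Both operations in Section 4 preserve order, increase their argument, and fix $\underline S$. Their iterates therefore increase to a limit below $\underline S$. This limit is log-concave and satisfies (C1) and (C2), so it equals $\underline S$.

**Greatest curve.** Call $S\in\mathcal S$ *admissible* if $S(0)=1$ and $\lambda S\ge g$ wherever $S>0$. By right-continuity, every compatible ageing curve is admissible.

If $S$ is admissible and $S\le S^{(k)}$, then $\lambda(u)\ge\lambda(v)\ge g(v)/S^{(k)}(v)$ for $v\le u$, so $S\le S^{(k+1)}$. Thus $\overline S$ dominates every admissible curve. The iterates are log-concave and, by induction, decreasing. Monotone convergence gives (1), so $\overline S$ is admissible.

Since $\overline S$ dominates the true curve, it satisfies (C1), and $g=0$ wherever $\overline S=0$. Hence (C2) holds too. Being nonconstant and log-concave, $\overline S$ decays exponentially.

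We also record that $\overline S$ is continuous. If it jumped from $y>0$ to zero, we could instead continue it with hazard $2\|g\|_\infty/y$ until it reached $y/2$. That would give a larger admissible curve.

**Intermediate values.** Let $t_e\le\infty$ be the end of the support of $\underline S$. The curves $\min(\overline S,k\underline S)$ for $k\ge1$ are compatible and ageing. So are the curves $\overline S\,\mathbf 1_{[0,u)}$ for $t_e\le u\le\infty$. By dominated convergence, their means run continuously from $\underline\mu$ to $\overline\mu$. The two arms can be completed separately, with potential outcomes drawn independently of $A$ given $X$. This gives the set for $\tau(x)$. ∎

### A.3 Proof of Proposition 5.2

Under $\overline S$, write $T=Q(E)$, where $E$ is standard exponential and $Q$ is the inverse cumulative hazard. The function $Q$ is nonnegative, nondecreasing and concave, so $Q(z)/z$ is nonincreasing. Put $z_0=\log(1/\xi)$. Among events of probability $1-\xi$, the event $\{E\le z_0\}$ minimizes the integral of $T$. Hence

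$$
(1-\xi)\nu_0\ge\int_0^{z_0}\frac{Q(z)}{z}\,ze^{-z}dz
\ge\overline\mu\int_0^{z_0}ze^{-z}dz=\overline\mu\,(1-\xi+\xi\log\xi).
$$

The second step is Chebyshev's inequality for two nonincreasing functions under the density $ze^{-z}$. Equality holds for $T=E$ and $C=z_0$. ∎

### A.4 Proof of Theorem 6.1

We have $g-2\epsilon\le g_0\le g$ and $R-2\epsilon\le R_0\le R$. The least curve increases with $(g,R)$, and the greatest curve decreases with $g$. This proves validity.

**Part (a).** Let $S_0\ge S_1$ be the greatest curves for $g_0$ and $g$, with hazards $\lambda_0$ and $\lambda_1$. Put $d=S_0-S_1$, and read $g(1)$ as $g(1-)$. We claim that

$$
d(t)\le2\epsilon t.\tag{2}
$$

By continuity of $S_1$, it suffices to consider intervals $[0,t']$ on which $S_1>0$. Suppose that for some $\eta>2\epsilon$, the function $d(t)-\eta t$ has a positive maximum on such an interval. Let $t$ be its first maximizer, and let $u\le t$ be the first point attaining the supremum in (1).

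If $u=t$, the left derivative of $d$ at $t$ is $g(t)-\lambda_0(t-)S_0(t)\le2\epsilon$. This contradicts maximality.

If $u<t$, then $\lambda_1$ is constant on $[u,t]$. With $\Psi(y,v)=y\exp(-v(t-u)/y)$,

$$
S_1(t)=\Psi\big(S_1(u),g(u)\big),\qquad S_0(t)\le\Psi\big(S_0(u),(g(u)-2\epsilon)_+\big).
$$

We have $0\le\partial_y\Psi\le1$, because $(1+w)e^{-w}\le1$, and $|\partial_v\Psi|\le t-u$. Therefore $d(t)\le d(u)+2\epsilon(t-u)$, again a contradiction. This proves (2).

After time 1, each hazard is constant. Since $\sup g\ge1-\bar\xi$, each is at least $(1-\bar\xi)/2$ for small $\epsilon$. Put $I_i=\int_1^2S_i$ and $\rho_i=S_i(2)/S_i(1)$, with $0/0=0$. Then $\int_1^\infty S_i=I_i/(1-\rho_i)$, and $\rho_i$ is bounded away from one. By (2),

$$
I_0-I_1\le3\epsilon,\qquad I_1(\rho_0-\rho_1)_+\le S_1(1)(\rho_0-\rho_1)_+\le d(2)\le4\epsilon.
$$

Thus $\int_0^\infty d\lesssim\epsilon$.

**Part (c).** Now let $S_0$ be the least curve for $(g_0,R_0)$. It lies in $[\varrho/2,1]$ on $[0,1)$. With $\eta=4\epsilon/\varrho$, multiplication by $e^{\eta(2-t)}$ raises both $S_0$ and $-S_0'$ there by at least $\eta S_0\ge2\epsilon$. The resulting curve, truncated at 1, satisfies (C1) and (C2). Hence $\underline\mu-\hat\ell\le e^{2\eta}-1$.

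**Part (b).** We need three lemmas.

**Lemma A.1 (Iterated logarithms).** *Fix $C_0\ge1$, and then a sufficiently large constant $Z$. Suppose that $y_1/\log_3n\in[1/C_0,C_0]$, that $y_1,\dots,y_J\ge Z>y_{J+1}$, and that*

$$
|y_{j+1}-b\log y_j|\le C_0\log\log y_j\qquad(1\le j\le J).
$$

*Then $y_{j+1}\le\sqrt{y_j}$, $\ \sum_{j\le J}1/\log y_j\le2/\log Z$, $\ y_J\lesssim1$, and $\prod_{j\le J}y_j\asymp1/\omega(n)$.*

*Proof.* The first claim holds for large $Z$. It gives $\log y_j\ge2^{J-j}\log Z$, and hence the second. The third follows from $y_{J+1}<Z$.

Put $e_j=\log(y_j/\log_{j+2}n)$. If $|e_j|\le1+\log(bC_0)$, then

$$
e_{j+1}=\log\frac{b\log y_j+O(\log\log y_j)}{\log y_j-e_j}=\log b+O\big((\log y_j)^{-1/2}\big).
$$

For large $Z$, the bound on $|e_j|$ therefore holds by induction. The error terms have a bounded sum, so $\prod_{j\le J}y_j\asymp\prod_{k=3}^{J+2}b\log_kn$. Finally, $\log_{J+2}n$ lies between 1 and a constant. The remaining factors of $1/\omega(n)$ are thus bounded in size and number. ∎

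The next lemma gives a way to cap a hazard at very little cost.

**Lemma A.2 (Hazard cap).** *Fix $B\ge1$ and let $K=\frac12\log(1/\epsilon)$. For small $\epsilon$, there are $0<\delta\lesssim\omega(1/\epsilon)$ and a concave nondecreasing $\phi$ with $0\le\phi(v)\le\min(v,K)$ such that $\psi(v)=v-\phi(v)$ satisfies*

$$
\phi(m)\,e^{\delta+\psi(z)}\ge m\qquad\text{for }z\ge0,\ 0\le m\le Be^{z/b},\tag{3}
$$

$$
\psi(v)/v\lesssim\delta\,(1+\phi(v))\qquad\text{for }v>0.\tag{4}
$$

*Proof.* Put $M_0=K$ and $M_1=\log K$. For $j\ge1$, put

$$
y_j=b\log(M_j/B),\qquad M_{j+1}=y_j/\log y_j,
$$

stopping at the first $J$ with $y_{J+1}<Z$. Lemma A.1 applies with $n=1/\epsilon$. Define $\theta_0=1$, $\theta_1=1/b$, and

$$
\theta_{j+1}=\frac{-\log(1-\theta_j)}{y_j-M_{j+1}}\quad(1\le j\le J),\qquad\delta=-\log(1-\theta_{J+1}).
$$

For large $Z$, the $M_j$ decrease and $\theta_{j+1}\le\theta_j/2$ for $j\ge1$. Moreover, $y_j\theta_{j+1}/\theta_j$ is at least 1 and equals $1+O(\theta_j+1/\log y_j)$. These errors have a bounded sum, so

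$$
\theta_j\asymp\delta\prod_{i=j}^Jy_i\le\delta y_j^2\lesssim\delta M_j\qquad(1\le j\le J).\tag{5}
$$

Taking $j=1$ gives $\delta\asymp\omega(1/\epsilon)$. Now set

$$
\psi(v)=\max_{0\le j\le J+1}\theta_j(v-M_j)_+ .
$$

This function is convex, 1-Lipschitz, zero at zero, and at least $(v-K)_+$. Hence $\phi$ has the stated shape. Also, $\psi(v)\le\theta_jv$ whenever $v\le M_{j-1}$. We check (3) in three cases.

- If $m\le M_J$, then $\phi(m)\ge(1-\theta_{J+1})m=e^{-\delta}m$.
- If $M_j<m\le M_{j-1}$ with $1\le j\le J$, then $\phi(m)\ge(1-\theta_j)m$ and $z\ge y_j$. Therefore $\psi(z)\ge\theta_{j+1}(y_j-M_{j+1})=-\log(1-\theta_j)$.
- If $m>K$, then $\phi(m)\ge(1-1/b)K$ and $e^{\psi(z)}\ge e^{(z-M_1)/b}\ge m/(BK^{1/b})$. Since $b>1$, the product exceeds $m$ for large $K$.

For (4), use the same three ranges for $v$. In the first, $\psi(v)/v\le\delta$. In the second, (5) gives $\psi(v)/v\le\theta_j\lesssim\delta v\lesssim\delta\phi(v)$. In the third, $\psi(v)/v\le b\theta_1\lesssim\delta M_1\lesssim\delta\phi(v)$. ∎

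**Lemma A.3 (Repair).** *Let $g\ge0$ be $(s,L)$-smooth on $[0,\infty)$ and vanish after 1. Let $S_0\in\mathcal S$, with $S_0(0)=1$, satisfy (C2) for $(g-2\epsilon)_+$. For small $\epsilon$, some $S_1\in\mathcal S$ satisfies (C2) for $g$, and*

$$
S_1\ge S_0+2\epsilon\ \text{ on }[0,1],\qquad\int_0^1(S_1-S_0)\lesssim\omega(1/\epsilon).
$$

*Proof.* Taylor's theorem and the equivalence of norms on polynomials of bounded degree give, for $u>0$,

$$
g(t)\lesssim\frac1u\int_t^{t+u}g+u^s\le\frac{S_0(t)}u+2\epsilon+u^s.
$$

Where $S_0(t)>0$, take $u=S_0(t)^{1/b}$. Let $\lambda_0$ be the hazard of $S_0$ and put $z=-\log S_0(t)$. For some constant $B\ge2$,

$$
g(t)\le m(t)S_0(t)+B\epsilon,\qquad m(t)=\min\{\lambda_0(t),Be^{z/b}\}.\tag{6}
$$

Where $S_0=0$, we have $g\le2\epsilon$.

Take $\phi$ and $\delta$ from Lemma A.2, with $\phi(\infty)$ defined as the limit. Put $\eta=B\epsilon e^K=B\sqrt\epsilon$ and

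$$
V(t)=\exp\Big(-\int_0^t\phi(\lambda_0)\Big),\qquad S_1(t)=e^{\delta+\eta(2-t)}V(t).
$$

Both curves lie in $\mathcal S$. On $[0,1]$ we have $V\ge\max(S_0,e^{-K})$, so $S_1\ge(1+\eta)V\ge S_0+B\epsilon$.

For $t\le1$ with $S_0(t)>0$, apply Jensen's inequality on $[0,1]$ to $\lambda_0\mathbf 1_{[0,t]}$. It gives $\int_0^t\phi(\lambda_0)\le\phi(z)$, that is, $V(t)\ge S_0(t)e^{\psi(z)}$. By (3) and (6),

$$
-S_1'(t)\ge\phi(m(t))\,e^{\delta+\psi(z)}S_0(t)+\eta e^{-K}\ge g(t).
$$

Where $S_0=0$, the term $\eta e^{-K}$ suffices. This proves (C2).

Finally, differentiating $V/S_0$ on the support of $S_0$ gives

$$
V(t)-S_0(t)=\int_0^t\psi(\lambda_0(u))\,V(u)\,\frac{S_0(t)}{S_0(u)}\,du.
$$

Since $\lambda_0$ is nondecreasing, $\int_u^\infty S_0(t)/S_0(u)\,dt\le1/\lambda_0(u)$. Read $\psi(v)/v$ as 0 at $v=0$ and as 1 at $v=\infty$; the latter accounts for times where $S_0=0$. Then (4) yields

$$
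\int_0^1(V-S_0)\le\int_0^1\frac{\psi(\lambda_0)}{\lambda_0}V\lesssim\delta\int_0^1(V-V')\le2\delta.
$$

Also $S_1-V\lesssim\delta+\eta\lesssim\omega(1/\epsilon)$ on $[0,1]$. ∎

To finish part (b), apply Lemma A.3 to the least curve for $(g_0,R_0)$, which equals 1 at zero. The curve $S_1\mathbf 1_{[0,1)}$ satisfies (C1) and (C2) for $(g,R)$. Hence $\underline\mu\le\int_0^1S_1\le\hat\ell+O(\omega(1/\epsilon))$. ∎

### A.5 Proof of Theorem 6.3

**Step 1: Attainability.** Let $h=(\log n/n)^{1/(2s+p+1)}$. Let $W_i$ be the least-squares local polynomial weights of degree $\lceil s\rceil-1$ at $x_0$, using the observations with $A_i=a$ and $\|X_i-x_0\|_\infty\le h$.

By Bernstein's inequality, with probability $1-O(1/n)$ there are $O(nh^p)$ such observations and the rescaled Gram matrix has eigenvalues bounded below. The weights then reproduce polynomials and satisfy $|W_i|\lesssim1/(nh^p)$.

Take a Lipschitz kernel $\kappa$ supported on $[0,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil-1$. Put

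$$
\hat g(t)=\sum_iW_i(1-\Delta_i)\,h^{-1}\kappa\big((\tilde T_i-t)/h\big).
$$

Define $\hat q$ likewise with $\Delta_i$, and set $\hat R(t)=\int_t^1(\hat g+\hat q)$.

Given the covariates and treatments, the bias is $O(h^s)$. Both the size of each summand and the total variance are $O(1/(nh^{p+1}))$, and the estimates are $O(h^{-2})$-Lipschitz. Bernstein's inequality on a grid of polynomial size therefore gives uniform error $O(r_n)$ with probability $1-O(1/n)$. Theorem 6.1 applies, and $\omega(1/\epsilon)\asymp\omega(n)$ by Lemma A.1. The targets are bounded by Proposition 5.2, so clipping handles the exceptional event.

**Step 2: Completing an event density to a law in $\mathcal P$.** For the lower bounds, $X$ is uniform, treatment is a fair coin, and only one arm varies. Fix a smooth nonincreasing probability density $k$ on $[0,\infty)$ that vanishes after 1. Given $g$ of mass $1-\xi$, take $q(t)=\xi k(t/v)/v$ for a small constant $v$.

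Suppose an ageing survival function $S$ satisfies (C2), and $S(t)\ge1-\xi t/v$ on $[0,v]$. Then it satisfies (C1). Indeed, $R(t)\le1-\xi t/v$ for $t\le v$, and $R(t)=\int_t^\infty g\le S(t)$ for $t\ge v$.

In each construction below, $\xi$ is bounded away from zero and $1-S(t)\lesssim t$ near zero, uniformly in $n$. A single $v$ therefore works, and we only need to check (C2).

**Step 3: Lower bound for $\overline\mu$.** Put $\lambda=2\log(1/\bar\xi)$ and $g(t)=\lambda e^{-\lambda t}\chi(t)$. Here $\chi$ is a smooth cutoff with values in $[0,1]$, equal to 1 on $[0,1/2]$ and to 0 after 1. Then $\bar\xi^2\le\xi\le\bar\xi$. The curve $e^{-\lambda t}$ is compatible, so $\overline\mu\ge1/\lambda$.

Choose a smooth $\beta$ supported on $[-1,1]^{p+1}$, with $\beta(0,0)=1$ and $\int\beta(u,\cdot)\,du=0$. Choose $M\asymp1/h$ points $t_j\in[1/8,3/8]$ spaced $2h$ apart, and set

$$
g_j(t\mid x)=g(t)+ch^s\beta\big((t-t_j)/h,\ (x-x_0)/h\big).
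$$

For large $n$, the ageing curve $\big((1+e^{-\lambda})e^{-\lambda t}-e^{-\lambda}\big)_+$ satisfies (C2) for every $g_j$. All these laws therefore lie in $\mathcal P$.

Since $g_j(0\mid x_0)=\lambda$, every compatible ageing curve at $x_0$ has hazard at least $\lambda$ and lies below $e^{-\lambda t}$. Its hazard is then at least $\lambda+ch^s$ from $t_j$ on. Hence $1/\lambda-\overline\mu\gtrsim r_n$ under each alternative.

The perturbations have mean zero and disjoint supports. The $\chi^2$-divergence of their uniform mixture from the base law, for $n$ observations, is thus at most

$$
M^{-1}\exp\big(O(c^2nh^{2s+p+1})\big)=M^{-1}n^{O(c^2)}.
$$

This tends to zero for small $c$. Le Cam's inequality gives $\mathfrak R_n(\overline\mu)\gtrsim r_n$.

**Step 4: A staircase hazard.** Nothing in the remaining construction depends on $x$. Put $m_0=(\log n)^2$ and, for $j\ge0$,

$$
w_j=\frac1{m_j\log m_j},\qquad y_j=\log(m_jw_j^{-s}),\qquad m_{j+1}=y_j\log y_j.
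$$

Stop at the first $J$ with $y_{J+1}<Z$, where $Z$ is large in terms of $s$ and $\bar\xi$. Since $y_j=b\log m_j+s\log\log m_j$, we have $y_0\asymp\log_2n$, and Lemma A.1 applies to $y_1,\dots,y_J$. The $m_j$ decrease in $j$, and $m_{J+1}\asymp1$.

Define a hazard $\lambda_*$ that starts at level $m_{J+1}$. For $j=J,J-1,\dots,0$, it passes through two phases.

- **Flat:** it stays at $m_{j+1}$ for a duration $y_j/m_{j+1}=1/\log y_j$, ending at a time $t_j$.
- **Ramp:** on $[t_j,t_j+w_j]$ it equals $m_{j+1}+(m_j-m_{j+1})\varphi((t-t_j)/w_j)$.

Here $\varphi$ is a fixed smooth nondecreasing function, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. After the last ramp, $\lambda_*=m_0$. Let $S_*$ be the resulting ageing curve. For large $Z$, we have $t_0+2w_0\le3\sum_j1/\log y_j\le1/2$.

Take two smooth cutoffs with values in $[0,1]$. Let $\chi_1$ equal 1 on $[0,1]$ and vanish outside $[-1,2]$. Let $\chi_0$ equal 1 on $[\bar\xi/2,\log(2/\bar\xi)]$ and vanish outside $[\bar\xi/4,1+\log(2/\bar\xi)]$. Set

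$$
g(t)=\lambda_*(t)S_*(t)\Big[\chi_0(m_{J+1}t)+\sum_{j=0}^J\chi_1\Big(\frac{t-t_j}{w_j}\Big)\Big].
$$

The cutoffs have disjoint supports, since $w_j\le1/m_j\le1/m_{j+1}$ and $y_j\ge Z$. Thus $S_*$ satisfies (C2). Moreover, $g=\lambda_*S_*$ on every ramp and on

$$
I=\{t:\ \bar\xi/2\le m_{J+1}t\le\log(2/\bar\xi)\}.
$$

We call these *contact points*. The choice of $\chi_0$ gives $1-e^{-\bar\xi/4}\le\xi\le\bar\xi$.

Because $m_jw_j\le1$, the $j$th bump has the form $m_jS_*(t_j)\Theta_j((t-t_j)/w_j)$, where each derivative of $\Theta_j$ is bounded uniformly in $j$ and $n$. Its amplitude satisfies $m_jS_*(t_j)\le m_je^{-y_j}=w_j^s$. Hence $g$ is $(s,L)$-smooth for an $L$ independent of $n$. Step 2 gives a law $P_0\in\mathcal P$.

**Step 5: Adding unseen survivors.** Obtain $P_1$ by moving mass $n^{-2}$ from the dropouts to late events. That is, let $g_1=g+n^{-2}k_1$, where $k_1$ is a fixed smooth probability density supported on $[3/4,1]$. Then $\mathrm{TV}(P_0^n,P_1^n)\le1/n$.

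To see that $P_1\in\mathcal P$, apply Lemma A.3 to $g_1$ and $S_*$ with $\epsilon\asymp n^{-2}$. It gives $S_1\ge S_*$ on $[0,1]$ with $\int_0^1(S_1-S_*)\to0$. For large $n$, this forces $S_1\le1$ by time $\bar\xi/(4m_{J+1})$, and $g_1$ vanishes before that time. So $\min(1,S_1)$ is an ageing survival function satisfying (C2) for $g_1$, and Step 2 applies.

**Step 6: Backward propagation.** Let $\underline S_0$ and $\underline S_1$ be the least curves under $P_0$ and $P_1$. Both $g$ and $R$ are larger under $P_1$, so $\underline S_0\le\underline S_1$. Also $\underline S_0\le S_*$.

Let $\lambda$ be the hazard of $\underline S_1$ and put $D=\log(\underline S_1/S_*)$. On $[0,1/2]$, we have $D'=\lambda_*-\lambda$ almost everywhere, and (C2) gives

$$
\lambda\ge\lambda_*e^{-D}\quad\text{at every contact point.}\tag{7}
$$

Since $\underline S_1(3/4)\ge n^{-2}$ and $\lambda$ is nondecreasing, $\lambda\le8\log n$ on $[0,1/2]$. At the end of the last ramp, (7) therefore gives

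$$
D(t_0+w_0)\ge\log\frac{(\log n)^2}{8\log n}\gtrsim y_0.
$$

We carry this positive lower bound backward in time.

*On a ramp,* (7) gives $D'\le\lambda_*(1-e^{-D})\le\lambda_*D$. By Gronwall's inequality,

$$
D(t_j)\ge e^{-1/\log m_j}D(t_j+w_j).
$$

*On the flat ending at $t_j$,* let $u$ be a contact point. By (7) and monotonicity, $\lambda\ge m_{j+1}e^{-D(u)}$ on $[u,t_j]$. Thus $D(t_j)\le\{1+m_{j+1}(t_j-u)\}D(u)$, and

$$
D(u)\ge D(t_j)/(1+y_j).
$$

Take $u=t_{j+1}+w_{j+1}$ for $j<J$, and any $u\in I$ for $j=J$. The sums $\sum_j1/\log m_j$ and $\sum_j1/y_j$ are bounded. Lemma A.1 then gives

$$
D(u)\gtrsim\frac{y_0}{\prod_{j=0}^Jy_j}\asymp\omega(n)\qquad(u\in I).
$$

The interval $I$ has length of constant order, and $S_*\ge\bar\xi/2$ on it. Consequently,

$$
\underline\mu(P_1)-\underline\mu(P_0)\ge\int_I(\underline S_1-S_*)\ge\int_IS_*D\gtrsim\omega(n).
$$

Le Cam's inequality gives $\mathfrak R_n(\underline\mu)\gtrsim\omega(n)$. Placing the construction in arm $a_1$ gives the same bound for $\underline\tau$, and placing it in arm $a_2$ gives it for $\overline\tau$. ∎
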